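# On the Reduction of the Regularization Parameter in Two-Level Programming: Cycling and a Critical Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe and Schmidt regularize a convex lower level problem by $\alpha$ times the upper level objective, which is strongly convex in the lower level variable. Their algorithm alternates descent steps with reductions $\alpha:=\delta\alpha$. We ask whether the choice of $\delta$ matters. For every $\delta\in(0,1)$ we construct a polynomial problem on which the algorithm cycles, contradicting its convergence theorem. Cycling can also occur when each regularized problem is solved almost to local optimality.

For semialgebraic data with a bounded feasible set and Slater's condition, we then study methods which descend to an almost stationary point before each reduction. Every such problem has a critical factor $\delta^*<1$. Above $\delta^*$ the objective values always converge, and for generic linear perturbations of the objective so do the upper level iterates. Below $\delta^*$ the values need not converge. An adaptive rule for $\delta$ gives convergence at a rate linear in the number of reductions. If the lower level objective is a polynomial and no lower level inequality becomes active, then $\delta^*=0$.

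**Keywords:** two-level programming, regularization, cycling, semialgebraic optimization

## 1. Introduction

In pricing and incentive problems the leader typically moves to a point where the follower is indifferent between several answers. Nonunique lower level solutions are therefore to be expected at the very points an algorithm should find. Let the follower's problem be

$$\Psi(y):=\operatorname*{Argmin}_x\{f(x,y)\mid x\in M(y)\},\qquad M(y):=\{x\in R^n\mid g(x,y)\le0,\ h(x,y)=0\},\tag{1.1}$$

and let $Y:=\{y\in R^m\mid G(y)\le0\}$. The optimistic two-level problem **(P)** is

$$\Phi(y):=\min_x\{F(x,y)\mid x\in\Psi(y)\}\to\min_{y\in Y}.$$

The function $\Phi$ may have jumps. Dempe and Schmidt [6] replace it by the continuous function

$$\Phi_\alpha(y):=F(x_\alpha(y),y),\qquad x_\alpha(y):=\operatorname*{argmin}_x\{f(x,y)+\alpha F(x,y)\mid x\in M(y)\}.\tag{1.2}$$

Their algorithm takes descent steps for $\Phi_\alpha$ and multiplies $\alpha$ by a fixed $\delta\in(0,1)$. They explicitly leave the choice of $\delta$ open, and their convergence result [6, Theorem 4.3] does not restrict it.

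However, a reduction of $\alpha$ raises $\Phi_\alpha$. Near a jump of $\Phi$ this increase need not become small with $\alpha$, and it may undo the preceding descent. So how fast may $\alpha$ be reduced? We obtain three answers.

1. No factor is safe for all problems. For every $\delta$ the algorithm can cycle, and [6, Theorem 4.3] is false as stated (Theorems 3.1 and 3.2).
2. Suppose that the data are semialgebraic, that assumptions (A1)–(A4) below hold, and that $\alpha$ is reduced only at almost stationary points. Then each problem has a sharp threshold $\delta^*<1$ for guaranteed convergence of the objective values (Theorem 4.2). An adaptive rule achieves convergence without knowledge of $\delta^*$ (Theorem 4.4).
3. In the same setting, if $f$ is a polynomial, the threshold can be positive only if lower level inequalities become active (Theorem 4.7).

Other regularizations of (1.1) are used by Dempe [5] and by Solla and Royset [13]. The latter prove stationarity of a cluster point if a second-order condition holds there, or if the optimistic and pessimistic values agree nearby. Liu et al. [8] use (1.2) for unconstrained problems, with $\alpha$ a power of the iteration counter. For penalty iterations with definable data, Yang, Jiang and Yue [15] prove convergence of the objective values when $\Phi$ is locally Lipschitz. They also give an example of convergence to a nonstationary point. Birgin and Martínez [3] exhibit alternating iterates in an augmented Lagrangian method for complementarity constraints. Our convergence results allow a discontinuous $\Phi$, a moving feasible set and geometric reduction. To our knowledge, a critical reduction factor has not been observed before.

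Section 2 estimates the effect of one reduction. Section 3 contains the counterexamples and Section 4 the convergence theory. Section 5 discusses the scope of the results. The proofs of three lemmas are given in the Appendix.

## 2. The regularization approach

### 2.1. Preliminaries

Throughout we use the following assumptions from [6].

(A1) $F,f,g,h,G$ are twice continuously differentiable.

(A2) For each $y$, the functions $f(\cdot,y)$ and $g_i(\cdot,y)$ are convex, $h(\cdot,y)$ is affine, and $\nabla^2_{xx}F(\cdot,y)$ is positive definite.

(A3) $M:=\{(x,y)\mid y\in Y,\ x\in M(y)\}$ is nonempty and bounded.

(A4) For each $y\in Y$ there is $\hat x$ with $g(\hat x,y)<0$ and $h(\hat x,y)=0$, and $\nabla_xh(\hat x,y)$ has full row rank.

Then $M$ and $Y$ are compact. By [6, Theorem 2.1], $\Phi_\alpha$ is continuous on $Y$ for $\alpha>0$, and $\Phi_\alpha(y)\to\Phi(y)$ as $\alpha\searrow0$. Gradients are row vectors, and $|\cdot|$ is the Euclidean norm. We fix $L,\sigma>0$ with

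$$|\nabla_xF|\le L,\qquad\nabla^2_{xx}F\succeq\sigma I\qquad\text{on }M.$$

The convergence theorem of [6] uses four further assumptions. They are needed here only to check the counterexamples, and we recall them briefly.

(A5) The $x$-gradients of each subfamily of the active inequalities, together with those of $h$, have locally constant rank.

(A6) The gradients with respect to $(x,y)$ of the active constraints are linearly independent.

(A7) The quadratic program giving the directional derivative $x'_\alpha(y;r)$ satisfies strict complementarity whenever $r$ is interior to one of the cones on which its active set is constant.

(A8) The strong second-order sufficient condition holds for (1.1) at the point considered.

### 2.2. The effect of one reduction

**Lemma 2.1.** *For $y\in Y$ and $0<\beta\le\alpha$,*

$$0\le\Phi_\beta(y)-\Phi_\alpha(y)\le\frac{L^2}{\sigma}\ln\frac\alpha\beta.\tag{2.1}$$

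*Proof:* We use the classical estimate for Tikhonov paths, cf. [2], and suppress $y$. Comparing the objective values of $x_\alpha$ and $x_\beta$ in both problems (1.2) and adding gives $(\alpha-\beta)(F(x_\beta)-F(x_\alpha))\ge0$. This proves the first inequality.

For $d:=x_\beta-x_\alpha$, optimality yields

$$(\nabla_xf+\alpha\nabla_xF)(x_\alpha)\,d\ \ge\ 0\ \ge\ (\nabla_xf+\beta\nabla_xF)(x_\beta)\,d,$$

and hence

$$(\nabla_xf(x_\beta)-\nabla_xf(x_\alpha))d+\beta\sigma|d|^2\le(\alpha-\beta)\nabla_xF(x_\alpha)d.\tag{2.2}$$

The first term is nonnegative. Thus $\Phi_\beta-\Phi_\alpha\le L|d|\le(L^2/\sigma)(\alpha/\beta-1)$. Apply this to $N$ consecutive intervals with ratio $(\alpha/\beta)^{1/N}$, add, and let $N\to\infty$. □

The bound depends only on the ratio $\alpha/\beta$. For a fixed factor it does not tend to zero, but it is uniformly small if the factor is close to one.

### 2.3. Semialgebraic data

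In Section 4 we assume:

(A9) $F,f,g,h,G$ are semialgebraic, e.g., polynomials.

We use the following standard facts [7]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Semialgebraic sets have cylindrical decompositions, and semialgebraic families of nonempty sets have semialgebraic selections. A semialgebraic function on an open set is $C^1$ outside a set of lower dimension. A semialgebraic function $u(\alpha)$ has a limit in $[-\infty,\infty]$ as $\alpha\searrow0$. If this limit is zero, then $u(\alpha)=O(\alpha^\theta)$ for some $\theta>0$. If $u$ is bounded, then $\alpha u'(\alpha)\to0$, since any other limit would make $u$ unbounded.

**Lemma 2.2.**

1. *Let $e:(0,1)\times Y\to[0,\infty]$ be semialgebraic, and let $e(\alpha_k,y^k)\to0$ for some sequence with $\alpha_k\to0$. Then $e(\alpha,y(\alpha))\to0$ as $\alpha\searrow0$ for some semialgebraic curve $y(\cdot)$ in $Y$. If the hypothesis holds for each member of a semialgebraic family of functions $e$, the curve can be chosen to depend semialgebraically on the parameter.*
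2. *Let $u:(0,1)^2\to R$ be semialgebraic with $\lim_{\alpha\searrow0}u(t,\alpha)=0$ for each $t$. Then, for all but finitely many $t$, the derivative $\partial_tu(t,\alpha)$ exists for small $\alpha$ and tends to zero.*

## 3. Cycling of the algorithm

### 3.1. The algorithm

In both examples $M(y)$ is a fixed box. At each iterate, $x_\alpha(y)$ is a vertex whose active bounds $i\in K$ have positive multipliers $\lambda_i(y)$. The direction finding problem $D^0_\alpha$ of [6, Corollary 3.9] then admits only this set $K$, and it reduces to

$$s=\min_{\|r\|\le1}\max\Big\{\nabla_yF\,r;\ \ G_j+\nabla G_j\,r\ (\text{all }j);\ \ g_i\ (i\notin K);\ \ -\lambda_i-\nabla\lambda_i\,r\ (i\in K)\Big\}.\tag{3.1}$$

Given $\rho,\varepsilon\in(0,1)$, the next iterate is $y+tr$, where $t$ is the largest of the numbers $\rho,\rho^2,\dots$ with

$$y+tr\in Y,\qquad\Phi_\alpha(y+tr)\le\Phi_\alpha(y)+\varepsilon ts.\tag{3.2}$$

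The algorithm has two versions. The *one-step version* [6, Section 4.2] sets $\alpha:=\delta\alpha$ after every step. The *stagewise version* [6, Section 3.1] does so only when a stopping test is met. A *stage* consists of the steps taken with one value of $\alpha$.

Theorem 4.3 of [6] concerns the one-step version, continued so that $\alpha_k\searrow0$. It asserts that, under (A1)–(A7), each accumulation point satisfying (A8) is stationary for (P). That version also has a safeguard, Step 2′, which is called when $|s|$ or $t$ becomes small. Both stay bounded away from zero in the next theorem, so the safeguard is never called if its tolerance is small.

### 3.2. One step for each value of α

**Theorem 3.1.** *Let $\delta,\rho,\varepsilon\in(0,1)$ and $b:=\rho/2$. There are a problem* (P) *with $n=m=1$ and polynomial data, and constants $C,\bar\alpha>0$, with the following properties.*

1. (A1)–(A7) *hold for all $y\in Y$ and $0<\alpha\le\bar\alpha$.*
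2. *If $\alpha_0\le\bar\alpha$ and $|y^0-b|\le C\alpha_0$, the one-step version produces $t^k=\rho$ and $s^k\le-1/4$ for all $k$. Moreover, $y^{2k}\to b$ and $y^{2k+1}\to0$.*
3. *The point $b$ is interior to $Y$ and satisfies* (A8), *but $\Phi'(b)=1$.*

*Proof:* Put $\tau:=(1+\delta)/2$ and choose $0<\sigma<1/\tau-1$. Let $Y=[-1,1]$ and $M(y)=[0,1]$, described by $G=(y-1,-y-1)$ and $g=(x-1,-x)$. Let

$$f(x,y)=-c(y)x,\qquad F(x,y)=u(y)+x+\tfrac\sigma2x^2,$$

where $c$ and $u$ are Hermite interpolation polynomials with

$$c(0)=0,\quad c'(0)=\tau/b,\quad c(b)=c'(b)=1,$$
$$u(0)=0,\quad u'(0)=-1,\quad u(b)=-\tfrac12,\quad u'(b)=1,\quad u''(b)=2-\tfrac4\rho-c''(b).$$

Then $x_\alpha(y)=0$ if $c(y)\le\alpha$. If $\lambda:=c(y)-\alpha(1+\sigma)>0$, then $x_\alpha(y)=1$ with multiplier $\lambda$.

Assumptions (A1)–(A6) are evident. Assumption (A7) has to be checked only where an active bound has zero multiplier, that is, where $c(y)\in\{\alpha,\alpha(1+\sigma)\}$. There the quadratic program minimizes $\frac12\alpha\sigma d^2-c'(y)rd$ on a half-line. Since $c$ has finitely many critical values, $c'(y)\ne0$ at these points for small $\alpha$. Strict complementarity then fails only at $r=0$, where the active set changes. This proves Part 1.

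Near $b$ we have $\Psi(y)=\{1\}$ with a positive multiplier. Hence (A8) holds and $\Phi=u+1+\sigma/2$ there. This proves Part 3.

If $\lambda>0$, problem (3.1) reads

$$s=\min_{|r|\le1}\max\{u'(y)r,\ \ y-1+r,\ \ -y-1-r,\ \ -1,\ \ -\lambda-c'(y)r\}.$$

At $(y,\alpha)=(b,0)$ this expression is minimized by $r=-1/2$, and exactly the first and fifth terms attain the maximum. At $(0,0)$ it is minimized by $r=1/2$, and exactly the first and second terms attain the maximum, because $c'(0)>1$. In both cases $s=-1/2$, and the two terms have slopes of opposite sign. The same terms therefore determine the solution for nearby $(y,\alpha)$, and $s\le-1/4$ there. The trial point $y+\rho r$ equals

$$N_b(y,\alpha)=y-\rho\,\frac{c(y)-\alpha(1+\sigma)}{u'(y)+c'(y)}\quad\text{near }b,\qquad N_0(y)=y+\rho\,\frac{1-y}{1-u'(y)}\quad\text{near }0.$$

The interpolation conditions give

$$N_b(b,0)=0,\qquad\partial_yN_b(b,0)=0,\qquad\partial_\alpha N_b(b,0)=b(1+\sigma)<1,\qquad N_0(0)=b.$$

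Choose $C>0$ such that $|N_0(y)-b|\le C\delta^2|y|$ near zero.

Suppose that $\alpha=\alpha_k$ is small and $|y^k-b|\le C\alpha$. The trial point is $y^+=b(1+\sigma)\alpha+O(\alpha^2)$. Thus $0<y^+\le\alpha$ and $c(y^+)=\tau(1+\sigma)\alpha+O(\alpha^2)$. By the choice of $\tau$ and $\sigma$,

$$\delta\alpha(1+\sigma)<c(y^+)<\alpha.$$

Hence $x_\alpha(y^+)=0$, whereas $x_{\delta\alpha}(y^+)=1$ with a positive multiplier. The following trial point is $y^{++}=N_0(y^+)$, and $|y^{++}-b|\le C\delta^2\alpha$. Up to errors $O(\alpha)$,

$$\Phi_\alpha(y^k)=\tfrac{1+\sigma}2,\qquad\Phi_\alpha(y^+)=0,\qquad\Phi_{\delta\alpha}(y^+)=1+\tfrac\sigma2,\qquad\Phi_{\delta\alpha}(y^{++})=\tfrac{1+\sigma}2.$$

Each of the two steps decreases the current objective by at least $\frac12-O(\alpha)$, while (3.2) requires $\frac{\varepsilon\rho}2+O(\alpha)$. So both trial points are accepted, and $|y^{k+2}-b|\le C\alpha_{k+2}$. Part 2 follows by induction. □

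The proof in [6] obtains a fixed decrease at each visit near a nonstationary point, and concludes that the values tend to $-\infty$. The increase caused by reducing $\alpha$ is estimated only for these visits, see [6, (4.20)]. It is not controlled near other accumulation points at which (A8) fails. In our example, the increase near $y=0$ restores the whole decrease.

### 3.3. Many steps for each value of α

The preceding example is tuned to the step-size. The next one works for all step-size parameters and has a linear lower level problem. Let $Y=M(y)=[-1,1]^2$, described by $\pm y_i-1\le0$ and $\pm x_i-1\le0$, and let

$$f(x,y)=-y^\top x,\qquad F(x,y)=\tfrac\sigma2|x|^2+x^\top Jy+a^\top y,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.\tag{3.3}$$

Put $e^j:=J^j(0,1)^\top$. This sequence has period four.

**Theorem 3.2.** *Let $\delta,\rho,\varepsilon\in(0,1)$, $0<\sigma<\frac{1-\delta}{1+\delta}$ and $|a_1|,|a_2|\le\frac12$, and use any norm in* (3.1). *Problem* (3.3) *satisfies* (A1)–(A7). *Start the stagewise version at $(\frac12,\frac12)$ with a sufficiently small $\alpha_0$, and end a stage when $|s|\le\alpha^2$.*

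*Then every stage $j=0,1,\dots$ is finite and ends within $O(\alpha_j^2)$ of a strict local minimizer of $\Phi_{\alpha_j}$ on $Y$. Its end point is $e^j+O(\alpha_j)$, with objective value $\sigma-1+a^\top e^j+O(\alpha_j)$. In particular, the end points do not converge, and for $a\ne0$ neither do their values.*

*Proof:* The point $x_\alpha(y)$ is the projection of $(y-\alpha Jy)/(\alpha\sigma)$ onto the square. Assumptions (A1)–(A6) are evident. For an active bound on $x_i$ with zero multiplier, strict complementarity in (A7) fails only if $(r-\alpha Jr)_i=0$, and there the active set changes. So (A7) holds.

We have $x_\alpha(y)=(1,1)^\top$ exactly when the multipliers

$$\lambda_1(y)=y_1+\alpha y_2-\alpha\sigma,\qquad\lambda_2(y)=y_2-\alpha y_1-\alpha\sigma$$

are nonnegative. Let $\chi$ be the minimum of the six affine functions $\lambda_1,\lambda_2,1\pm y_1,1\pm y_2$. The polygon $P_\alpha:=\{\chi\ge0\}$ has the vertex $z_\alpha:=(-\alpha(1-\sigma),1)^\top$. On $P_\alpha$ we have $\Phi_\alpha(y)=\sigma+y_1-y_2+a^\top y=\Phi_\alpha(z_\alpha)+\ell(y)$, where

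$$\ell(y):=(1+a_1)\lambda_1(y)+\big(1-a_2+\alpha(1+a_1)\big)(1-y_2).\tag{3.4}$$

Both coefficients are at least $\frac12$, so $z_\alpha$ is the unique minimizer on $P_\alpha$.

If $y\in Y$ is near $z_\alpha$ and $\lambda_1(y)<0$, then $x=x_\alpha(y)$ has $x_2=1$ and $1-x_1=|\lambda_1(y)|/(\alpha\sigma)$. For small $\alpha$ this gives

$$\Phi_\alpha(y)-\Phi_\alpha(z_\alpha)\ge\ell(y)+(1-x_1)(y_2-\sigma)\ge\ell(y)+2|\lambda_1(y)|>0.$$

Thus $z_\alpha$ is a strict local minimizer on $Y$.

Now let an iterate $y$ satisfy $\chi(y)>0$. The inactive bounds contribute only the redundant term $-2$ to (3.1), so

$$-s=\max_{\|r\|\le1}\min\{\ell(y)-\ell(y+r),\ \chi(y+r)\}.$$

For small $\alpha$ we have $\ell\le4$ on $P_\alpha$, and $\chi(\hat y)\ge\frac14$ at $\hat y:=(\frac12,\frac12)^\top$. Since $\chi$ is concave, the point $y':=z_\alpha+\frac18\ell(y)(\hat y-z_\alpha)$ satisfies $\ell(y')\le\ell(y)/2$ and $\chi(y')\ge\ell(y)/32$. There is $c_0\in(0,1]$, depending only on the norm, such that $r=c_0(y'-y)$ is feasible. Consequently,

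$$-s\ge c_0\,\ell(y)/32>0.\tag{3.5}$$

For every optimal $r$ we get $\chi(y+\rho r)>0$ and $\ell(y+\rho r)\le\ell(y)+\rho s$. So the step-size $\rho$ is accepted, and the iterates remain in the interior of $P_\alpha$. Since $\ell\ge0$ there, the stage is finite. By (3.4) and (3.5), it ends at a point $y=z_\alpha+O(\alpha^2)$ in the interior of $Y$.

The change of variables $(x,y)\mapsto(J^\top x,J^\top y)$ transforms (3.3) into the same problem with $J^\top a$ in place of $a$. For the new parameter $\delta\alpha$, the multipliers at $J^\top y=(y_2,-y_1)^\top$ are

$$\lambda_1=1+O(\alpha),\qquad\lambda_2=\big((1-\sigma)-\delta(1+\sigma)\big)\alpha+O(\alpha^2).$$

Both are positive for small $\alpha$. In the rotated variables, the next stage therefore starts in the interior of $P_{\delta\alpha}$. The constants can be chosen uniformly for the four rotations, and the theorem follows by induction. □

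## 4. Convergence and the choice of the reduction factor

In this section (A1)–(A4) and (A9) are assumed. Assumptions (A5)–(A8) are not used.

### 4.1. Limits of stationary values

We measure stationarity by the slope

$$\operatorname{sl}_\alpha(y):=\limsup_{Y\ni z\to y,\ z\ne y}\frac{\max\{0,\Phi_\alpha(y)-\Phi_\alpha(z)\}}{|z-y|},$$

which is taken to be zero at isolated points of $Y$. It is a semialgebraic function of $(\alpha,y)$ and vanishes at local minimizers.

A sequence $(\alpha_k,y^k)$ in $(0,\infty)\times Y$ is called *critical* if $\alpha_k\to0$ and $\operatorname{sl}_{\alpha_k}(y^k)\to0$. Its *values* are $v_k:=\Phi_{\alpha_k}(y^k)$. It is called a *run* if, in addition, $\alpha_{k+1}\le\alpha_k$ and

$$\Phi_{\alpha_{k+1}}(y^{k+1})\le\Phi_{\alpha_{k+1}}(y^k)+o(1).\tag{4.1}$$

Here $k$ counts stages. Any method which starts each stage at the previous end point and descends to an almost stationary point, with $\alpha_k$ and the tolerances decreasing to zero, produces a run. The term $o(1)$ also allows stage $k$ to stop merely near $y^k$, provided the resulting errors in $\Phi_{\alpha_k}$ and $\Phi_{\alpha_{k+1}}$ tend to zero.

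Let $\mathcal C$ be the set of all limits of $(y^k,v_k)$ along critical sequences, and let $V$ be the set of their last components. For convergence of the iterates we use:

(A10) Different points of $\mathcal C$ have different last components.

**Lemma 4.1.**

1. *The set $V$ is nonempty and finite.*
2. *For all $a\in R^m$ outside a semialgebraic set of dimension less than $m$, the problem with objective $F(x,y)+a^\top y$ satisfies* (A10).

This is a Sard-type statement in the spirit of [4] and of Schechtman [12]. The main theorem of [12] assumes that the family converges continuously, which may fail here. We therefore give a direct proof.

### 4.2. The critical factor

Let $\Delta>0$ be the least distance between two elements of $V$, with $\Delta=\infty$ if $V$ is a singleton.

**Theorem 4.2.** *Under* (A1)–(A4) *and* (A9) *there is a number $\delta^*$ with*

$$0\le\delta^*\le\exp(-\sigma\Delta/L^2)<1\tag{4.2}$$

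*and the following properties.*

1. *The values of every run with $\liminf\alpha_{k+1}/\alpha_k>\delta^*$ converge. Under* (A10) *the points $y^k$ converge as well.*
2. *For each $\delta\in(0,\delta^*)$ and $\alpha_0>0$ there is a run with $\alpha_k=\delta^k\alpha_0$ whose values do not converge.*

*Proof:* Call $\delta\in(0,1)$ *unsafe* if there are $v<v'$ in $V$ and a critical sequence with

$$\Phi_{\alpha_k}(y^k)\to v,\qquad\liminf_k\Phi_{\delta\alpha_k}(y^k)\ge v'.\tag{4.3}$$

Let $\delta^*$ be the supremum of the unsafe factors, or zero if there are none. By the first inequality in (2.1), every $\delta\in(0,\delta^*)$ is unsafe. By the second, an unsafe factor satisfies $\Delta\le(L^2/\sigma)\ln(1/\delta)$. This gives (4.2).

Consider a run as in Part 1, and choose $\delta$ with $\delta^*<\delta<\liminf\alpha_{k+1}/\alpha_k$. Let $\bar v_k$ be an element of $V$ nearest to $v_k$. By compactness, $v_k-\bar v_k\to0$.

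Suppose that $\bar v_{k+1}>\bar v_k$ infinitely often. Since $V$ is finite, there are $v<v'$ with $(\bar v_k,\bar v_{k+1})=(v,v')$ along a subsequence. For large $k$ in this subsequence, (2.1) and (4.1) give

$$\Phi_{\delta\alpha_k}(y^k)\ge\Phi_{\alpha_{k+1}}(y^k)\ge v_{k+1}-o(1).$$

Then $\delta$ is unsafe, a contradiction. So $\bar v_k$ is eventually nonincreasing, hence eventually constant, and $v_k$ converges. All accumulation points of $(y^k,v_k)$ lie in $\mathcal C$ and have the same last component. Under (A10) they coincide.

For Part 2, take $v<v'$ as in (4.3). Apply Part 1 of Lemma 2.2 to the functions

$$\operatorname{sl}_\alpha(y)+|\Phi_\alpha(y)-v|+\max\{0,v'-\Phi_{\delta\alpha}(y)\}\qquad\text{and}\qquad\operatorname{sl}_\alpha(y)+|\Phi_\alpha(y)-v'|.$$

This gives curves $y(\alpha)$ and $\tilde y(\alpha)$. For large $k$, put $y^k:=y(\alpha_k)$ if $k$ is even and $y^k:=\tilde y(\alpha_k)$ if $k$ is odd. The sequence is critical, and its values accumulate at both $v$ and $v'$. For even $k$, (4.1) holds by the choice of $y(\cdot)$. For odd $k$, it follows from $\Phi_{\alpha_{k+1}}(y^k)\ge v_k\to v'>v$. □

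**Example 4.3.** Let $Y=[-1,\frac12]$, $M(y)=[0,1]$, $f=-xy$ and $F=x+\frac\sigma2x^2-y$. For small $\alpha$ the slope is at least one, except at the local minimizers $y=\alpha$ and $y=\frac12$. Hence $V=\{0,\frac{1+\sigma}2\}$. Moreover,

$$\lim_{\alpha\searrow0}\Phi_{\delta\alpha}(\alpha)=\min\Big\{\frac{\delta^{-2}-1}{2\sigma},\ 1+\frac\sigma2\Big\}.$$

By (4.3), $\delta^*=(1+\sigma+\sigma^2)^{-1/2}$. Thus every number in $(0,1)$ is the critical factor of some problem. With $L=1+\sigma$, the ratio of $\ln(1/\delta^*)$ to $\sigma\Delta/L^2$ tends to one as $\sigma\searrow0$. The constant in the exponent of (4.2) is therefore best possible.

### 4.3. A rule for δ

The number $\Delta$ is usually unknown. Every schedule with $\alpha_{k+1}/\alpha_k\to1$ is covered by Theorem 4.2, but it gives up geometric reduction. The following rule retains it.

**Adaptive reduction:**

*Step 1.* Choose $\alpha_0,\delta_0\in(0,1)$ and $y^0\in Y$. Set $k:=0$.

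*Step 2.* Set $\alpha_{k+1}:=\delta_k\alpha_k$. Find $y^{k+1}\in Y$ satisfying (4.1) and $\operatorname{sl}_{\alpha_{k+1}}(y^{k+1})\le\alpha_{k+1}$.

*Step 3.* If $v_{k+1}-v_k>1/|\ln\alpha_k|$, set $\delta_{k+1}:=\sqrt{\delta_k}$. Otherwise set $\delta_{k+1}:=\delta_k$. Increase $k$ and go to Step 2.

**Theorem 4.4.** *Under* (A1)–(A4) *and* (A9), *the factor is changed only finitely often, so $\alpha_k$ decreases geometrically. There are $v\in V$ and $\theta>0$ with $|v_k-v|=O(\alpha_k^\theta)$. Under* (A10), *also $|y^k-\bar y|=O(\alpha_k^\theta)$ for some $\bar y\in Y$.*

*Proof:* The function

$$E(\alpha):=\sup\{\operatorname{dist}((y,\Phi_\alpha(y)),\mathcal C)\mid y\in Y,\ \operatorname{sl}_\alpha(y)\le\alpha\}$$

is semialgebraic and tends to zero by compactness. Hence $E(\alpha)=O(\alpha^\theta)$ for some $\theta>0$.

Suppose that the factor is changed infinitely often. Then $\delta_k\to1$, and (2.1) and (4.1) give $\limsup(v_{k+1}-v_k)\le0$. If $\alpha_k$ has a positive limit, the test in Step 3 therefore fails for all large $k$. If $\alpha_k\to0$, Theorem 4.2 gives $v_k\to v\in V$. As $V$ is finite, $|v_k-v|\le E(\alpha_k)$ for large $k$. Then $v_{k+1}-v_k=O(\alpha_k^\theta)$, and again the test fails for all large $k$. Both cases are contradictory.

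So $\delta_k$ is eventually constant, $\alpha_k\to0$, and $v_{k+1}-v_k\le1/|\ln\alpha_k|\to0$ for large $k$. The nearest elements $\bar v_k\in V$ are thus eventually nonincreasing, and hence eventually constant. The rates follow from the bound on $E$, since $V$ is finite and, under (A10), so is $\mathcal C$. □

### 4.4. Stationarity of the limits

Consider the lower level solutions under linear perturbations of the objective:

$$\mathcal G:=\{(x,y,z)\mid y\in Y,\ x\text{ minimizes }f(\cdot,y)-z^\top(\cdot)\text{ on }M(y)\}.$$

This set is semialgebraic, and it is closed by (A4). The feasible pairs of the two-level problem are those with $(x,y,0)\in\mathcal G$. Let $N_{\mathcal G}$ denote the limiting normal cone [11].

The next lemma is a semialgebraic form of Struwe's monotonicity trick [14]. In the smooth case, the idea is that $\alpha\,\partial_\alpha\Phi_\alpha$ must tend to zero along a curve of stationary points, because their values are bounded.

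**Lemma 4.5.** *Let $y(\alpha)$ be a semialgebraic curve in $Y$ with $\operatorname{sl}_\alpha(y(\alpha))\to0$. Put $x(\alpha):=x_\alpha(y(\alpha))$, and evaluate all derivatives at $(x(\alpha),y(\alpha))$. For small $\alpha$ there are $(\xi,\eta,\omega)\in N_{\mathcal G}(x(\alpha),y(\alpha),-\alpha\nabla_x^\top F)$ with*

$$\nabla_x^\top F+\xi=\alpha\nabla^2_{xx}F\,\omega,\qquad\nabla_y^\top F+\eta-\alpha\nabla^2_{yx}F\,\omega\to0,\tag{4.4}$$

$$\alpha\,\nabla_xF\,\omega\to0,\qquad\alpha\,\omega\to0.\tag{4.5}$$

**Theorem 4.6.** *Assume* (A1)–(A4) *and* (A9). *Let $(\bar x,\bar y)$ be an accumulation point of $(x_{\alpha_k}(y^k),y^k)$ along a critical sequence. Then $\bar x\in\Psi(\bar y)$, and there are points $p^j\to(\bar x,\bar y,0)$ in $\mathcal G$ and normals $(\xi^j,\eta^j,\omega^j)\in N_{\mathcal G}(p^j)$ with*

$$(\xi^j,\eta^j)\to-\nabla^\top F(\bar x,\bar y).\tag{4.6}$$

*If $f$ is a polynomial of degree at most two and $g,h,G$ are affine, then $(-\nabla^\top F(\bar x,\bar y),\omega)\in N_{\mathcal G}(\bar x,\bar y,0)$ for some $\omega$.*

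*Proof:* By Lemma 2.2 there is a curve as in Lemma 4.5 with $(x(\alpha),y(\alpha))\to(\bar x,\bar y)$. Closedness of $\mathcal G$ gives $\bar x\in\Psi(\bar y)$, and (4.4), (4.5) give (4.6).

In the special case, the Karush–Kuhn–Tucker conditions show that $\mathcal G$ is a finite union of polyhedra. Then $N_{\mathcal G}(\bar x,\bar y,0)$ is a finite union of polyhedral cones and contains the normal cones at all nearby points. Its projection onto the $(\xi,\eta)$-space is closed, so it contains the limit in (4.6). □

Condition (4.6) is asymptotic M-stationarity, a necessary optimality condition due to Mehlitz [9]. The last assertion is M-stationarity. No qualification of the complementarity system is required; compare [1], where MPCC-MFCQ is used for a gap function method.

### 4.5. Problems for which every factor is safe

**Theorem 4.7.** *Under* (A1)–(A4) *and* (A9), *we have $\delta^*=0$ in each of the following cases.*

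1. *$\Phi$ is continuous on $Y$.*
2. *$f$ is a polynomial, and $g(x_\alpha(y),y)<0$ for all $y\in Y$ and all sufficiently small $\alpha>0$.*

*Proof:* In Case 1, Lemma 2.1 and Dini's theorem show that $\Phi_\alpha\to\Phi$ uniformly on $Y$. This excludes (4.3).

In Case 2, suppose that $\delta$ is unsafe. Take the curve $y(\alpha)$ constructed from (4.3) in the proof of Theorem 4.2, and the normals of Lemma 4.5. We show that

$$d:=x_{\delta\alpha}(y(\alpha))-x(\alpha)\to0,$$

which contradicts $v'>v$.

Let $A:=\nabla_xh$. Near a point with $g<0$, the slices of $\mathcal G$ with fixed $y$ are the manifolds

$$\{(x,z)\mid h(x,y)=0,\ \ z\in\nabla_x^\top f(x,y)+\operatorname{range}A^\top\}.$$

Regular normals to $\mathcal G$ are normal to these slices. Hence they satisfy

$$A\omega=0,\qquad\xi+\nabla^2_{xx}f\,\omega\in\operatorname{range}A^\top.$$

Since $A$ has full row rank, limiting normals do so too. Put $H:=\nabla^2_{xx}f+\alpha\nabla^2_{xx}F$, evaluated at $(x(\alpha),y(\alpha))$. As $Ad=A\omega=0$, the equation in (4.4) gives

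$$\nabla_xF\,d=\omega^\top Hd,\qquad\nabla_xF\,\omega=\omega^\top H\omega.\tag{4.7}$$

The function $q(t):=d^\top\nabla^2_{xx}f(x(\alpha)+td,y(\alpha))\,d$ is a nonnegative polynomial of degree at most $\deg f$. By equivalence of norms on polynomials of bounded degree, $\int_0^1q\ge c_1q(0)$, where $c_1>0$ depends only on $\deg f$. This integral is the first term of (2.2) for $\beta=\delta\alpha$. Since $\nabla^2_{xx}F$ is bounded on $M$, there is thus $c_2>0$, independent of $\alpha$, with

$$c_2\,d^\top Hd\le\alpha\,\omega^\top Hd\le\alpha\,(\omega^\top H\omega)^{1/2}(d^\top Hd)^{1/2}.$$

Using $H\succeq\alpha\sigma I$, (4.7) and (4.5), we obtain

$$\sigma|d|^2\le\frac{d^\top Hd}\alpha\le\frac{\alpha\,\nabla_xF\,\omega}{c_2^2}\to0.\qquad\square$$

Case 2 allows $\Phi$ to be discontinuous. An example is $f=x^2y^2$, $F=(x-1)^2$ with $|x|\le2$ and $|y|\le1$.

## 5. Remarks about the scope of the results

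1. Smoothness cannot replace (A9). Let $Y=[-1,1]$, $M(y)=[0,1]$, $F=x+\frac12x^2$ and $f=-c(y)x$, with the $C^\infty$ function
$$c(y)=e^{-1/y^2}\big(2+\sin(y^{-3})\big),\qquad c(0)=0.$$
Then $\Phi_\alpha(y)$ is a nondecreasing function of $c(y)/\alpha$. It equals $0$ if this ratio is at most one, and $\frac32$ if it is at least two. The function $c$ has positive local minimizers accumulating at zero, and these are local minimizers of every $\Phi_\alpha$. Given any sequence $\alpha_k\searrow0$, stay at one of them until the value is $\frac32$, then move to one with value $0$, and repeat. This is a run whose values do not converge, however slowly $\alpha_k$ decreases.

2. If $\alpha_{k+1}/\alpha_k\to1$ in Theorem 4.2, the values at all intermediate descent steps converge too. Indeed, in stage $k+1$ they lie between $v_{k+1}$ and $v_k+(L^2/\sigma)\ln(\alpha_k/\alpha_{k+1})$, up to $o(1)$. A fixed decrease can then occur only finitely often. This is the property on which the final argument of [6, Theorem 4.3] relies.

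3. Section 4 concerns stagewise methods. It gives no guarantee for the one-step version and no bound on the work within a stage. The threshold $\delta^*$ is sharp for the class of all runs, so a particular method may converge below it. Theorem 3.2 shows that the directions and step-sizes of [6] themselves can produce cycling.

4. Theorem 4.6 does not assert that the limit has no direction of descent, nor that $F(\bar x,\bar y)=\Phi(\bar y)$.

## Appendix

**Proof of Lemma 2.2:**

1. The semialgebraic function $\inf_ye(\alpha,y)$ has a limit as $\alpha\searrow0$, and this limit is zero by hypothesis. Take a semialgebraic selection with $e(\alpha,y(\alpha))\le\inf_ye(\alpha,y)+\alpha$. The same choice can be made with parameters.

2. Cylindrical decomposition gives the following fact. If a semialgebraic subset of $(0,1)^2$ contains a segment $\{t\}\times(0,\beta_t)$ for infinitely many $t$, then it contains a rectangle $[t_1,t_2]\times(0,\beta)$ with $t_1<t_2$.

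   The set where $u$ is not locally $C^1$ is semialgebraic and contains no rectangle. So, for all but finitely many $t$, the function $u$ is $C^1$ near $(t,\alpha)$ for small $\alpha$. For these $t$, the limit of $|\partial_tu(t,\alpha)|$ exists in $[0,\infty]$ and is semialgebraic in $t$.

   If this limit were positive for infinitely many $t$, it would be positive on an interval. It would then exceed some $c>0$ for infinitely many $t$. Hence $u$ would be $C^1$ with $|\partial_tu|>c$ on a rectangle as above. The mean value theorem would give $|u(t_2,\alpha)-u(t_1,\alpha)|>c(t_2-t_1)$ for all small $\alpha$, a contradiction. □

**Proof of Lemma 4.1:** Global minimizers of $\Phi_\alpha$ have slope zero, so $V\ne\emptyset$.

Adding $a^\top y$ to $F$ does not change $x_\alpha$. It replaces $\Phi_\alpha(y)$ by $\Phi^a_\alpha(y):=\Phi_\alpha(y)+a^\top y$. Denote the corresponding slope and limit set by $\operatorname{sl}^a_\alpha$ and $\mathcal C(a)$. The set $\{(a,y,v)\mid(y,v)\in\mathcal C(a)\}$ is semialgebraic. We claim that every semialgebraic curve $(a(t),y(t),v(t))$ in this set satisfies

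$$\dot v(t)=\dot a(t)^\top y(t)\qquad\text{for all but finitely many }t.\tag{A.1}$$

By Part 1 of Lemma 2.2 there is a semialgebraic map $z(t,\alpha)\in Y$ such that, for each $t$ and as $\alpha\searrow0$,

$$z(t,\alpha)\to y(t),\qquad\psi(t,\alpha):=\Phi_\alpha^{a(t)}(z(t,\alpha))\to v(t),\qquad\operatorname{sl}_\alpha^{a(t)}(z(t,\alpha))\to0.$$

By Part 2 of that lemma, $\partial_tz\to\dot y$ and $\partial_t\psi\to\dot v$ for all but finitely many $t$. Fix such a $t$ and a small $\alpha$. The function

$$t'\mapsto\Phi^{a(t)}_\alpha(z(t',\alpha))=\psi(t',\alpha)+(a(t)-a(t'))^\top z(t',\alpha)$$

has derivative $\partial_t\psi-\dot a^\top z$ at $t'=t$. The curve $z(\cdot,\alpha)$ lies in $Y$ on both sides of $t$. By the definition of the slope,

$$|\partial_t\psi-\dot a^\top z|\le\operatorname{sl}_\alpha^{a(t)}(z)\,|\partial_tz|.$$

Letting $\alpha\searrow0$ proves (A.1).

If $V$ were infinite, it would contain an interval. A selection would then give a curve with $a(t)=0$ and $v(t)=t$, contrary to (A.1). This proves Part 1.

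The set of $a$ for which (A10) fails is semialgebraic. Suppose that it has interior points. On some open ball there are then semialgebraic $C^1$ selections $(y(a),v(a))$ and $(\tilde y(a),v(a))$ in $\mathcal C(a)$ with $y(a)\ne\tilde y(a)$. Applying (A.1) along coordinate lines and using continuity gives $y(a)=\nabla^\top v(a)=\tilde y(a)$. This contradiction proves Part 2. □

**Proof of Lemma 4.5:** We use two known facts.

(i) A limiting normal $(\xi,\omega)$ to the graph of a maximal monotone mapping satisfies $\xi^\top\omega\le0$ [10, Theorem 2.1].

(ii) A closed semialgebraic set has a finite partition into semialgebraic $C^1$ manifolds such that each limiting normal is orthogonal to the manifold through its base point. This is [4, Proposition 4] for the indicator function.

For fixed $y\in Y$, the slice of $\mathcal G$ is the graph of the subdifferential of a proper closed convex function. A regular normal to $\mathcal G$ restricts to a regular normal to this slice. By (i) and passage to the limit,

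$$\xi^\top\omega\le0\qquad\text{for every limiting normal }(\xi,\eta,\omega)\text{ to }\mathcal G.\tag{A.2}$$

The graph of $x_\alpha$ over $Y$ is the preimage of $\mathcal G$ under the $C^1$ map $T(x,y):=(x,y,-\alpha\nabla_x^\top F(x,y))$. If a normal to $\mathcal G$ is annihilated by $\nabla T^\top$, then $\xi=\alpha\nabla^2_{xx}F\,\omega$ and $\eta=\alpha\nabla^2_{yx}F\,\omega$. By (A.2) and (A2) this normal is zero. So the chain rule [11, Theorem 6.14] applies, and the normal cone to the graph of $x_\alpha$ is contained in $\nabla T^\top N_{\mathcal G}$.

For small $\alpha$, the point $(x(\alpha),y(\alpha))$ locally minimizes

$$F(x,y)+\big(\operatorname{sl}_\alpha(y(\alpha))+\alpha\big)\,|y-y(\alpha)|$$

on this graph. The first-order necessary condition [11, Theorem 8.15] now gives (4.4).

For small $\alpha$, the semialgebraic curve $(x(\alpha),y(\alpha),-\alpha\nabla_x^\top F)$ is $C^1$ and lies in a single manifold of (ii). Its derivative is therefore orthogonal to $(\xi,\eta,\omega)$, that is,

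$$\nabla_xF\,\omega=(\xi-\alpha\nabla^2_{xx}F\,\omega)^\top\dot x(\alpha)+(\eta-\alpha\nabla^2_{yx}F\,\omega)^\top\dot y(\alpha).$$

Both brackets are bounded by (4.4). Since $x(\cdot)$ and $y(\cdot)$ are bounded and semialgebraic, $\alpha\dot x(\alpha)\to0$ and $\alpha\dot y(\alpha)\to0$. Hence $\alpha\nabla_xF\,\omega\to0$. Finally, (4.4) and (A.2) give

$$\alpha\,\nabla_xF\,\omega=\alpha^2\,\omega^\top\nabla^2_{xx}F\,\omega-\alpha\,\xi^\top\omega\ge\sigma|\alpha\omega|^2,$$

which completes the proof of (4.5). □
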